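\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newtheorem{notation}{Notation}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}^2}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
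\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Limits of PAC-Bayesian learning for stochastic LTI systems: the value of one extra state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we prove lower bounds on the generalization error of any posterior on LTI predictors, when the data may come from a Gaussian LTI system of higher order. The error after $N$ samples is compared with that of the best predictor with $n\ge2$ states. Up to logarithms, the smallest possible excess error is $N^{-1/2}$ if the posterior uses $n$ states, and $N^{-1}$ if it uses $n+2$ states. With $n+1$ states an intermediate rate appears. Its exponent is exactly $4/7$ for $n=2,3$, and it is $\frac12+\frac1{8n}+O(n^{-2})$ in general.
\end{abstract}

\section{Introduction}
The aim of this paper is to find out how small the generalization error of a PAC-Bayesian posterior on linear time-invariant (LTI) predictors can be made.

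We first recall the setting of Eringis et al.~\cite{source}. There, a model is a stable filter with a fixed number $n$ of states, which predicts a Gaussian process from its past. A PAC-Bayesian inequality bounds the average generalization error of a posterior on such models, and learning consists in choosing a posterior which makes this bound small. The bound of \cite{source} does not vanish as the number $N$ of samples grows, and finding a tight one is left open. The data are assumed to be generated by one of the models, but the proof of the inequality never uses this assumption. Indeed, much of the appeal of PAC-Bayesian bounds is that they apply when the system is more complex than the models.

We study this situation, for scalar outputs. We allow the posterior to use predictors with $m\ge n$ states, and we ask how close its error can be to that of the best predictor with $n$ states. Up to logarithmic factors, and with $k=\lfloor n/2\rfloor$, the answer is as follows.
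\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
states $m$ & best possible excess error\\\hline
$n$ & $N^{-1/2}$\\
$n+1$, $n=2,3$ & $N^{-4/7}$\\
$n+1$, $n\ge4$ & $\ge N^{-\frac12-\frac1{16k-10}}$, \ $\le N^{-\frac12-\frac1{16k-2}}$\\
$n+2$ or more & $N^{-1}$
\end{tabular}
\end{center}
The lower bounds hold for every learning algorithm, so no choice of prior, tuning parameter or PAC-Bayesian inequality avoids them.

Informally, learning is slow when two different predictors with $n$ states are almost equally good, since the data cannot tell which one is better. An extra state helps if it improves one of them by more than a wrong choice costs. However, a single extra state contributes only a \emph{real} pole. We construct two best predictors which differ in a frequency band of width $\rho$, and for which a real pole gains only $O(\rho^4)$ when $n=2$. A wrong choice costs $\sqrt{\rho/N}$, and the two effects balance at $\rho=N^{-1/7}$. We also show that no example is essentially worse. Two extra states contribute a complex pair of poles, which can be placed inside the band.

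The bound of \cite{source} has since been improved \cite{renyi,subgauss}. In particular, \cite{subgauss} bounds the generalization gap by $O((\ln N)^{3/2}/\sqrt N)$ for the quadratic loss. Fast rates are known for identifiable model classes which contain the true system \cite{stamouli}, and for Gibbs posteriors under further assumptions on the loss and the model class \cite{alquier}. Misspecified finite model sets are treated in \cite{finite}. Best ARMA predictors of a given order need not be unique \cite{kabaila}, and it is well known that such a lack of convexity leads to slow rates \cite{lee}. The first row of the table is an instance of this principle, and we include it for comparison. In i.i.d.\ regression, fast rates are restored by mixing two members of the class \cite{audibert,liang}, which here would take $2n$ states. Extra states have also been used to make optimization easier \cite{hardt}. To our knowledge, it was not known that two extra states suffice for the fast rate, that one does not, or that intermediate rates occur.

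The paper is organized as follows. Section~\ref{sect:problem} formulates the learning problem. Section~\ref{sect:main} contains the main result and a discussion of it. Section~\ref{sect:example} constructs the example behind the lower bound, and Section~\ref{sect:concl} concludes. The lemmas are proved in the Appendix.

\section{PAC-Bayesian learning of reduced order predictors}
\label{sect:problem}
In this section we fix the notation and define the quantity to be estimated.

\subsection{The learning problem}
Let $\DD$ be the open unit disc and $\TT$ the unit circle. Unless a domain is indicated, $\int$ is the normalized integral over $z\in\TT$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\TT)$, and $\HH$ for the Hardy space of $\DD$. We put $g^*(z)=\overline{g(\bar z)}$, and call $g\in\HH$ \emph{real} if $g^*=g$.

Fix $\kappa>1$. Let $\cS$ be the set of measurable functions $\Phi:\TT\to[1/\kappa,\kappa]$ such that $\Phi(\bar z)=\Phi(z)$.

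\begin{Assumption}\label{ass}
The process $\y$ is scalar, zero mean, stationary and Gaussian, and $\bE[\y(t+j)\y(t)]=\int z^j\Phi$ for a rational $\Phi\in\cS$.
\end{Assumption}
Thus $\y$ is the output of a stochastic LTI system of arbitrary order, and it is coercive in the sense of \cite{source}.

Let $\cR_d$ be the set of functions
\[
 u(z)\Big/\prod_{j=1}^d(1-\lambda_jz),\qquad \lambda_j\in\DD,
\]
where $u$ is a complex polynomial of degree less than $d$. We call $\lambda_1,\dots,\lambda_d$ the \emph{modes}. Note that $\cR_0=\{0\}$ and $\cR_d+\cR_{d'}\subseteq\cR_{d+d'}$. For a real function we always take the list of modes to be closed under conjugation.

\begin{Definition}[Predictor]
The set $\cF_m$ of predictors with $m$ states consists of the real elements of $\cR_m$. The error filter and the generalization error of $f\in\cF_m$ are
\[
 H=1-zf,\qquad \cL_\Phi(f)=\int|H|^2\Phi .
\]
We put $V_m(\Phi)=\inf_{f\in\cF_m}\cL_\Phi(f)$.
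\end{Definition}
That is, $f=\hat C(I-z\hat F)^{-1}\hat K$ for a stable real $m\times m$ matrix $\hat F$, and $\cL_\Phi(f)$ is the steady state mean square error of
\[
 \x(t+1)=\hat F\x(t)+\hat K\y(t),\qquad \hat\y(t)=\hat C\x(t).
\]
The error filters are the quotients $p/q$ of real polynomials of degree at most $m$ such that $p(0)=q(0)=1$ and $q$ has no zero in $\overline\DD$.

\begin{Remark}
In \cite{source} the matrix $\hat F+\hat K\hat C$ is stable too, i.e., $p$ has no zero in $\overline\DD$. This makes no difference below. Reflecting a zero of $p$ out of $\DD$ decreases $|H|$ on $\TT$, and a zero on $\TT$ can be moved outwards at an arbitrarily small cost.
\end{Remark}

\begin{Remark}[Weak limits]\label{rem:weak}
Consider a sequence in $\cR_d$ which is bounded in $\HH$. Its numerators are bounded. Hence, along a subsequence, the numerators and modes converge, and the functions converge weakly. The limit lies in $\HH$, so the factors whose modes tend to $\TT$ cancel. The limit therefore belongs to $\cR_{d'}$, where $d'$ counts the modes with a limit in $\DD$, and it has these limits as its modes.
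\end{Remark}

\subsection{PAC-Bayesian framework}
A \emph{learning algorithm with $m$ states} is a measurable, possibly randomized, map from $\{\y(t)\}_{t=0}^N$ to a probability distribution $\hat\rho$ on $\cF_m$. It may depend on everything except $\Phi$. This covers the Gibbs posterior of any prior on $\cF_m$. It also covers the point mass at a sample from that posterior, or at its most likely element. Fix $\delta\in(0,\frac12)$.

\begin{Definition}[Best possible excess error]
We denote by $\cE_N(n,m)$ the infimum of the numbers $r$ for which some learning algorithm with $m$ states satisfies
\begin{equation}\label{eq:pac}
 \bP\big(E_{f\sim\hat\rho}\cL_\Phi(f)\le V_n(\Phi)+r\big)\ge1-\delta
\end{equation}
for every process $\y$ as in Assumption~\ref{ass}.
\end{Definition}

From now on $n\ge2$ and $k=\lfloor n/2\rfloor$. The letters $c,C$ denote positive constants which depend only on $n,\kappa,\delta$ and may change from line to line.

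\section{Lower and upper bounds for stochastic LTI systems}
\label{sect:main}
We first collect the ingredients of the main result.

\begin{notation}
For $\lambda\in\DD$ let
\[
 k_\lambda=\frac{\sqrt{1-|\lambda|^2}}{1-\lambda z},\qquad
 b_\lambda=\frac{|\lambda|-\lambda z/|\lambda|}{1-\lambda z},
\]
with $b_0=z$, and let $U_\lambda g=k_\lambda\cdot(g\circ b_\lambda)$. For $X\subseteq\DD$, $\Psi\in L^\infty(\TT)$ and $x\in\DD$ let
\[
 [g]_X=\sup_{a\in X}\sqrt{1-|a|^2}\,|g(a)|,\qquad
 (T\Psi)(x)=\int\frac{z\Psi}{1-xz}.
\]
\end{notation}
It is standard that $U_\lambda$ is unitary on $\HH$ and that $[U_\lambda g]_X=[g]_{b_\lambda(X)}$. Moreover, $U_\lambda$ maps $\cR_d$ onto itself, and it moves the modes by an automorphism of $\DD$ which sends $0$ to $\lambda$. If $\lambda$ is real, it preserves real functions and real modes.

The first lemma describes best predictors. In particular, their gain is bounded although no stability margin is imposed. The relation between $\Phi$ and $\Phi_H$ below is a form of the known link between prediction error approximation and analytic interpolation \cite{lindquist}.

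\begin{lemma}\label{lem:opt}
For $\Phi\in\cS$ the infimum $L=V_m(\Phi)$ is attained, and $1/\kappa\le L\le\kappa$. Let $H=p/q$ be the error filter of a minimizer and let $\Phi_H=L/|H|^2$. Then:
\begin{enumerate}
\item $H$ has no zero in $\overline\DD$, and $\|H\|_\infty\le1+2m\kappa$;
\item $H\cdot T\Phi_H=u/q$ for a real polynomial $u$ with $\deg u<m$;
\item $\int\Phi_H=\int\Phi$ and $T(\bar H\Phi)=H\cdot T(\Phi-\Phi_H)$.
\end{enumerate}
\end{lemma}

Suppose that two error filters have no zero in $\overline\DD$ and are bounded by $M$. Then $\log(H_1/H_2)$ is analytic and vanishes at $0$. Hence, for every real constant $b$,
\begin{equation}\label{eq:log}
\begin{split}
 \|H_1-H_2\|&\le M\|\log(H_1/H_2)\|\\
 &\le\sqrt2M\big\|\ln|H_1/H_2|+b\big\| .
\end{split}
\end{equation}

The next lemma compares what complex and real poles can detect.

\begin{lemma}\label{lem:rat}
Let $W\in\cR_{2n}$. Then $\|W\|\le C[W]_\DD$. If $W$ is real and has at most $2k$ conjugate pairs of non-real modes, then for all $a\in\DD$
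\[
 [W]_{(-1,1)}\ge c\,(1-|a|^2)^{2k}|W(a)| .
\]
\end{lemma}

Let $\|\Psi\|_*$ be the supremum of $|\int g\Psi|$ over all quotients $g$ of complex polynomials of degree at most $4n$ with $\|g\|\le1$.

\begin{lemma}\label{lem:est}
There is an estimator $\hat\Phi$ with countably many values, all in $\cS$, such that $\|\hat\Phi-\Phi\|_*\le C\ln N/\sqrt N$ with probability at least $1-2/N$.
\end{lemma}

The lower bounds use the following version of Le Cam's two point method.

\begin{lemma}\label{lem:two}
Let $\Phi\in\cS$ be rational, with $\kappa^{-1/2}\le\Phi\le\kappa^{1/2}$. Let $H_1,H_2$ be error filters of predictors in $\cF_n$ such that
\[
 \int|H_i|^2\Phi\le V_m(\Phi)+\Delta,\qquad i=1,2 .
\]
If $\phi=|H_1|^2-|H_2|^2$ satisfies $0<\|\phi\|_\infty\le\sqrt N\|\phi\|$, then
\[
 \cE_N(n,m)\ge c\|\phi\|/\sqrt N-\Delta .
\]
\end{lemma}

We therefore need two distant predictors with $n$ states which can hardly be beaten with $n+1$ states. They are constructed in Section~\ref{sect:example}.

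\begin{Proposition}\label{prop}
Let $D=\max\{2,2k-1\}$. For every sufficiently small $\rho>0$ there are a rational $\Phi\in\cS$ with $\kappa^{-1/2}\le\Phi\le\kappa^{1/2}$, and error filters $H_1,H_2$ of predictors in $\cF_n$, such that $\|H_i\|_\infty\le C$ and
\begin{gather*}
 \big\||H_1|^2-|H_2|^2\big\|\ge c\sqrt\rho,\\
 \int|H_1|^2\Phi=\int|H_2|^2\Phi\le V_{n+1}(\Phi)+C\rho^{2D}.
\end{gather*}
If $n$ is even, both integrals equal $V_n(\Phi)$.
\end{Proposition}

We can now formulate the main result.

\begin{Theorem}\label{thm}
Let $n\ge2$, $k=\lfloor n/2\rfloor$ and $D=\max\{2,2k-1\}$. For all sufficiently large $N$ and all $m\ge n+2$,
\begin{align}
 cN^{-\frac12}&\le\cE_N(n,n)\le CN^{-\frac12}\ln N,\label{eq:A}\\
 cN^{-\frac{2D}{4D-1}}&\le\cE_N(n,n+1)\le CN^{-\frac{4k}{8k-1}}\ln^2N,\label{eq:B}\\
 cN^{-1}&\le\cE_N(n,m)\le CN^{-1}\ln^2N.\label{eq:C}
\end{align}
For $n=2,3$, both exponents in \eqref{eq:B} are equal to $4/7$.
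\end{Theorem}

\begin{proof}[Proof of Theorem \ref{thm}]
\emph{Lower bounds.} Proposition~\ref{prop} and Lemma~\ref{lem:two} give
\[
 \cE_N(n,n+1)\ge c\sqrt{\rho/N}-C\rho^{2D}
\]
when $\rho$ is small and $N\rho$ is large. We obtain \eqref{eq:B} by taking for $\rho$ a small multiple of $N^{-1/(4D-1)}$. For \eqref{eq:C}, apply Lemma~\ref{lem:two} with $\Phi=1$, $H_{1,2}=1\pm\tau z$ and $\Delta=\tau^2$, where $\tau$ is a small multiple of $N^{-1/2}$.

For \eqref{eq:A}, by Lemma~\ref{lem:two} and \eqref{eq:log}, one rational $\Phi$ close to $1$ with two distinct minimizers in $\cF_n$ is enough. For even $n$ it is provided by Proposition~\ref{prop}. For odd $n$ take $\Phi=1+b\re z^{2n}$ with a small $b>0$. If $H=1-zf$ is optimal, then so is $H(-z)$. Suppose that they coincide. Then $H$ is a rational function of $z^2$, so $f\in\cF_{n-1}$. Hence $f+tk_x\in\cF_n$ for real $t$ and $x\in(-1,1)$, and optimality forces $T(\bar H\Phi)=0$ on $(-1,1)$. Lemma~\ref{lem:opt} then gives $\Phi=\Phi_H$. This is impossible, since $\Phi$ has degree $4n$ and $\Phi_H$ has degree at most $2n$.

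\emph{Upper bound with $n$ states.} Put $\Lambda=\ln N$. Let $\nu=C\Lambda/\sqrt N$ be the bound of Lemma~\ref{lem:est}, and let
\[
 \cC=\{\Phi\in\cS:\|\Phi-\hat\Phi\|_*\le\nu\}.
\]
It suffices to find, for each value of $\hat\Phi$, one predictor whose excess error is small for all $\Phi\in\cC$.

Consider the error filters of all best predictors in $\cF_n$ for all members of $\cC$, and let $d\le C$ be the diameter of this set in $L^2$. Choose $H_i=1-zf_i=p_i/q_i$, optimal for $\Phi_i\in\cC$, such that $\|H_1-H_2\|\ge d/2$. If $H$ is optimal for $\Phi\in\cC$, then the optimality of $H_i$ and the gain bound of Lemma~\ref{lem:opt} give
\begin{equation}\label{eq:near}
\begin{split}
 \cL_\Phi(f_i)-V_n(\Phi)&\le\int(|H_i|^2-|H|^2)(\Phi-\Phi_i)\\
 &\le C\nu d .
\end{split}
\end{equation}
This proves \eqref{eq:A}. It also proves \eqref{eq:B} and \eqref{eq:C} unless $d/\nu$ exceeds a large constant, which we assume from now on.

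\emph{A rational combination of the residuals.} Put $R_i=T(\bar H_i\Phi_i)$ and
\[
 W=H_1H_2\,T(\Phi_{H_2}-\Phi_{H_1}).
\]
By Lemma~\ref{lem:opt}, $W$ is a real element of $\cR_{2n}$ with denominator $q_1q_2$. It thus has at most $2k$ pairs of non-real modes. The same lemma gives
\begin{equation}\label{eq:W}
 W=H_2R_1-H_1R_2+H_1H_2\,T(\Phi_2-\Phi_1).
\end{equation}
On $\TT$ we have $\Phi_{H_i}=\int\Phi_i+2\re(z\,T\Phi_{H_i})$. Write $L_i=V_n(\Phi_i)$ and $\ell=\ln|H_1/H_2|+\frac12\ln(L_2/L_1)$. Then
\begin{align*}
 2|W|&\ge|H_1H_2|\,|\Phi_{H_2}-\Phi_{H_1}|-C\nu\\
 &=2\sqrt{L_1L_2}\,|\sinh\ell|-C\nu .
\end{align*}
By \eqref{eq:log}, it follows that $\|W\|\ge cd$.

By Lemma~\ref{lem:rat} there is $a\in\DD$ such that $\sqrt v\,|W(a)|\ge cd$, where $v=1-|a|^2$. On the other hand, \eqref{eq:W} gives
\[
 |W(a)|\le C\int|1-az|^{-1}\le C\ln(e/v).
\]
Since $d\ge cN^{-1/2}$, we get first $v\ge cN^{-2}$, and then $v\ge c(d/\Lambda)^2$. Using Lemma~\ref{lem:rat} again, we conclude that $[W]_X\ge c\eta$ in both of the following cases:
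\begin{align*}
 X&=\DD,& \eta&=d;\\
 X&=(-1,1),& \eta&=d\,(d/\Lambda)^{4k-1}.
\end{align*}

\emph{Adding states.} We have $[T(\Phi_2-\Phi_1)]_\DD\le2\nu$. So by \eqref{eq:W} there are $i\in\{1,2\}$ and $x\in X$ such that
\[
 \Big|\int\bar H_izk_x\Phi_i\Big|\ge c\eta-C\nu .
\]
Let $g$ be one of $\pm(k_x+k_{\bar x})/2$ and $\pm(k_x-k_{\bar x})/2\ii$, chosen to maximize the real number $\int\bar H_izg\Phi_i$. Then $\|g\|\le1$ and $g\in\cF_2$, and $g\in\cF_1$ if $x$ is real. After adjusting the constants,
\[
 \int\bar H_izg\Phi\ge c\eta-C\nu\qquad\text{for all }\Phi\in\cC.
\]
Let $\tau$ be the positive part of the right-hand side and let $\hat f=f_i+\tau g/\kappa$. Expanding the square and using \eqref{eq:near}, we get
\begin{align*}
 \cL_\Phi(\hat f)-V_n(\Phi)&\le C\nu d-\tau^2/\kappa\\
 &\le C\nu d-c\eta^2+C\nu^2
\end{align*}
for all $\Phi\in\cC$.

If $X=\DD$, then $\hat f\in\cF_{n+2}$ and the bound is at most $C\nu^2$. This proves \eqref{eq:C}. If $X=(-1,1)$, then $\hat f\in\cF_{n+1}$, and $C\nu d-c\eta^2$ is negative unless $d\le C\Lambda N^{-1/(16k-2)}$. The bound is then at most $C\Lambda^2N^{-\frac12-\frac1{16k-2}}$, which proves \eqref{eq:B}.
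\end{proof}

\subsection{Discussion of the bounds}
\paragraph{Consequences for PAC-Bayesian bounds}
Any oracle inequality which compares a posterior on $\cF_m$ with the best element of $\cF_n$, uniformly under Assumption~\ref{ass}, has the form \eqref{eq:pac}. For $m=n$, no refinement of \cite{source} can therefore go below $N^{-1/2}$. A remainder of order $1/N$, up to logarithms, is possible if and only if $m\ge n+2$.

\paragraph{The role of the true system}
Suppose, as in \cite{source}, that the Kalman predictor of $\y$ lies in $\cF_n$, and let $H$ be its error filter. Let $\hat H$ be optimal with $n$ states for $\hat\Phi$. Its excess error is $\int|\hat H-H|^2\Phi$, and as in \eqref{eq:near} this is at most $C\nu\|\hat H-H\|$. Hence it is at most $C\nu^2$. The three rates thus separate only under misspecification.

\paragraph{The hard processes}
The lower bounds hold for every $\kappa>1$, so the spectral density may be arbitrarily close to that of white noise. Like \cite{source}, and unlike \cite{subgauss}, we do not fix a stability margin, and the example uses this freedom. For $n=2,3$, its competing predictors have modes at a distance of order $N^{-1/7}$ from $\TT$. Their memory is still much shorter than the trajectory.

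\paragraph{What is not proved}
For $n\ge4$ the two exponents in \eqref{eq:B} do not match. They are $6/11$ and $8/15$ for $n=4,5$, and they differ by $O(n^{-2})$ in general. We have not optimized the logarithms or the dependence of the constants on $n$, and we do not claim that the algorithm is efficient.

\section{An example with two competing predictors}
\label{sect:example}
In this section we prove Proposition~\ref{prop}. The process will have $2k$ narrow resonances in a band of width $\rho$, of which a predictor with $n+1$ states can model only $k$. We arrange that two complementary choices are tied, that all other choices are worse, and that the difference between the two is very small on the real axis. For odd $n$, a stronger real component occupies the remaining state.

We use parameters $\varepsilon>0$, $0<\rho\le\varepsilon^3$ and $|t|\le\varepsilon^{3/2}$. The symbols $O$ and $o$ refer to $\varepsilon\to0$, uniformly in $\rho$ and $t$. At the end, $\varepsilon$ will be fixed.

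\subsection{The resonances}
For distinct reals $\tau_1,\dots,\tau_{2k}$, the numbers $\beta_j=\prod_{l\ne j}(\tau_j-\tau_l)^{-1}$ sum to zero. Fix the $\tau_j$ so that no nonempty proper subfamily of the $\beta_j$ sums to zero. This is possible because each such sum is a nonzero rational function of the $\tau_j$: it is unbounded when a node outside the subfamily approaches a node inside.

Let $P(x)=1$ if $k=1$ and $P(x)=x-\ii$ if $k\ge2$, so that $D=2k-\deg P$. Given widths $w_j>0$, define for $1\le j\le2k$
\begin{gather*}
 x_j=\tau_j-\ii\varepsilon w_j,\qquad \zeta_j=\ii+\rho x_j,\\
 v_j=\frac{P(x_j)}{\prod_{l\ne j}(x_j-x_l)},\qquad
 h_j=\frac{\sqrt{\varepsilon\rho}\;v_j}{1-\zeta_jz},
\end{gather*}
and let $h^+=\sum_jh_j$. We have $1-|\zeta_j|^2=2\varepsilon\rho w_j-\rho^2|x_j|^2$ and
\begin{equation}\label{eq:gram}
 \ip{h_j}{h_l}=\frac{\varepsilon v_j\bar v_l}{\ii(x_j-\bar x_l)-\rho x_j\bar x_l}.
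\end{equation}
We choose the widths so that
\begin{equation}\label{eq:width}
 \re\ip{h^+}{h_1}=1+t,\qquad \re\ip{h^+}{h_j}=1\quad(j\ge2).
\end{equation}
By \eqref{eq:gram}, the left-hand sides are smooth functions of $(w,\varepsilon,\rho/\varepsilon)$. At $\varepsilon=\rho/\varepsilon=0$ they equal $|P(\tau_j)\beta_j|^2/(2w_j)$. The implicit function theorem therefore gives a solution which is continuous in the parameters and has a positive limit as $\varepsilon\to0$. In particular, $1-|\zeta_j|$ is of order $\varepsilon\rho$, and $\|h_j\|\to1$.

We need two properties of $h^+$. First, partial fractions in the variable $x=(z^{-1}-\ii)/\rho$ give
\[
 h^+(z)=\frac{\sqrt{\varepsilon\rho}\,(\rho z)^{2k-1}P(x)}{\prod_j(1-\zeta_jz)} .
\]
So on the rectangle $G=\{|\re z|\le2,\ |\im z|\le\frac12\}$,
\begin{equation}\label{eq:far}
 |h^+|\le C\eta,\qquad\text{where }\eta=\rho^{D-1/2}\le\varepsilon^2 .
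\end{equation}
Second, if $k\ge2$, then $\im(P(\tau_j)\overline{P(\tau_l)})=\tau_j-\tau_l$. Hence \eqref{eq:gram} gives $\re\ip{h_j}{h_l}=\varepsilon\beta_j\beta_l+O(\varepsilon^2)$ for $j\ne l$. For signs $e_j=\pm1$ which are not all equal, it follows that
\begin{equation}\label{eq:signs}
\begin{split}
 \Big\|\sum_je_jh_j\Big\|^2-\|h^+\|^2
 &=\varepsilon\Big(\sum_je_j\beta_j\Big)^2+O(\varepsilon^2)\\
 &\ge c\varepsilon .
\end{split}
\end{equation}

Let $S_1=\{1,\dots,k\}$ and $S_2=\{k+1,\dots,2k\}$. Let $\sigma_j=-1$ on $S_1$ and $\sigma_j=1$ on $S_2$, and put
\[
 a_j=\sigma_jh_j,\qquad a_{-j}=a_j^*,\qquad \zeta_{-j}=\bar\zeta_j .
\]
Let $\zeta_0=0$, and let $a_0$ be the constant $0$ for even $n$ and the constant $2$ for odd $n$. For a set $S\subset\{1,\dots,2k\}$ with $k$ elements put
\[
 A(S)=\{0\}\cup S\cup(-S),\qquad f_S=\sum_{j\in A(S)}a_j\in\cF_n .
\]
We write $f_i=f_{S_i}$ and $h=f_2-f_1=h^++(h^+)^*$. We define $i(j)$ by $|j|\in S_{i(j)}$, and set $i(0)=1$.

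For $j\ne0$ and a suitable $c$, the arcs $I_j=\{z\in\TT:|1-\zeta_jz|<c\rho\}$ are disjoint. Direct integration gives
\begin{equation}\label{eq:arcs}
\begin{gathered}
 \int_{I_j}|k_{\zeta_j}|\le C\sqrt{\varepsilon\rho}\,\ln\frac1\varepsilon,\qquad
 \int_{\TT\setminus I_j}|k_{\zeta_j}|^2\le C\varepsilon,\\
 |k_{\zeta_j}|\le C\sqrt{\varepsilon/\rho}\quad\text{on }\TT\setminus I_j .
\end{gathered}
\end{equation}
For $j\neq0$, let $\cK_j$ consist of the functions with at most two modes, all within distance $(1-|\zeta_j|)/2$ of $\zeta_j$. Let $\cK_0$ consist of the real functions with at most three modes, all in $\Omega=\{\lambda\in\DD:|\im\lambda|\le\frac14\}$.

\begin{lemma}\label{lem:ip}
For small $\varepsilon$ the following holds.
\begin{enumerate}
\item If $\psi_j\in\cK_j$, then $|\ip{\psi_j}{\psi_l}|\le C\varepsilon^{3/4}\|\psi_j\|\|\psi_l\|$ for $j\ne l$. Hence $\sum_j\|\psi_j\|^2\le2\|\sum_j\psi_j\|^2$.
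\item Let $a,a'\in\cR_1$ with $\frac12\le\|a\|\le2$ and $\|a'-a\|\le\frac14$. If $a$ has mode $\lambda$ and $E\in b_\lambda^3\HH$, then
$|\ip{E}{a'}|\le C\|E\|\|a'-a\|^3$.
\item If $\psi\in\cK_0$ and $E$ is analytic near $\overline\DD\cup G$, then $|\ip{E}{\psi}|\le C\|\psi\|\max_G|E|$.
\end{enumerate}
\end{lemma}

The next lemma locates the good approximations of
\[
 g_0=a_0+\sum_{j\ne0}a_j\big(1-\tfrac12b_{\zeta_j}^3\big).
\]

\begin{lemma}\label{lem:prof}
Let $m\in\{n,n+1\}$. Consider a sequence of parameters with $\varepsilon\to0$, and a corresponding sequence of functions $f\in\cF_m$.
\begin{enumerate}
\item If $\|f\|^2-2\ip{g_0}{f}\le-2k-a_0^2+o(1)$, then $\|f-f_S\|\to0$ along a subsequence, for some $S$.
\item If $\|f-f_S\|\to0$, then eventually $f=\sum_{j\in A(S)}a'_j$ with
\[
 \sum_j\|a_j'-a_j\|^2\le2\|f-f_S\|^2 .
\]
Here $a_0'\in\cF_{m-2k}$ has its modes in $\Omega$. For $j\ne0$, the function $a_j'\in\cR_1$ has mode $\zeta_j+o(1-|\zeta_j|)$.
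\end{enumerate}
\end{lemma}

\subsection{The two predictors and the process}
Let $s=\varepsilon^2\sqrt{\varepsilon\rho}$ and $\Phi_i=1+2s\re(zf_i)$. Then $\|\Phi_i-1\|_\infty=O(\varepsilon^2)$. By the Fej\'er--Riesz factorization,
\[
 \Phi_i=L_i/|H_i|^2,\qquad H_i=1-sz\tilde f_i,\qquad \tilde f_i\in\cF_n,
\]
where $H_i$ has no zero in $\overline\DD$. Since $\ln L_i=\int\ln\Phi_i$, we have $|H_i|=1+O(\varepsilon^2)$ on $\TT$. These are the two filters of Proposition~\ref{prop}. For every $\psi\in\HH$,
\begin{equation}\label{eq:orth}
 \int\bar H_iz\psi\,\Phi_i=L_i\int z\psi/H_i=0 .
\end{equation}
Equivalently, $\ip{\psi}{f_i}=\ip{\psi\Phi_i}{\tilde f_i}$, so that $\|\tilde f_i-f_i\|=O(\varepsilon^2)$. By Lemma~\ref{lem:prof},
\[
 \tilde f_i=\tilde a_{0,i}+\sum_{|j|\in S_i}\tilde a_j ,
\]
where each term is within $O(\varepsilon^2)$ of the corresponding term of $f_i$. Let $\lambda_j$ be the mode of $\tilde a_j$. For even $n$ we have $\tilde a_{0,i}=0$. For odd $n$, the function $\tilde a_{0,i}$ has one real mode, and this mode tends to $0$. In both cases $H_i$ is analytic and $O(1)$ near $\overline\DD\cup G$.

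We now glue $f_1$ and $f_2$ together. Let $B_i=\prod_{|j|\in S_i}b_{\lambda_j}^3$ and $Z=1-(1-B_1)(1-B_2)$, and put
\[
 \chi_1=\frac{B_2(1-B_1/2)}{Z},\qquad
 \chi_2=\frac{B_1(1-B_2/2)}{Z}.
\]
Then $\chi_1+\chi_2=1$. The spectral density of the example is
\begin{equation}\label{eq:Phi}
 \Phi=1+2s\re(zg),\qquad g=\chi_1f_1+\chi_2f_2 .
\end{equation}
The identity
\[
 1-b_\lambda=(1-|\lambda|)\,\frac{1+\lambda z/|\lambda|}{1-\lambda z}
\]
shows that $b_{\lambda_j}=1+O(\varepsilon)$ on $G\cup(\TT\setminus I_j)$, and that $b_{\lambda_j}=b_{\zeta_j}+o(1)$ on $\TT$. As the arcs are disjoint, $Z=1+O(\varepsilon)$ on $G\cup\TT$, and hence also on $\DD$. So $\chi_1,\chi_2$ are real, rational, and $O(1)$ on $\overline\DD\cup G$. It follows that $\Phi$ is rational and $\|\Phi-1\|_\infty=O(\varepsilon^2)$.

On $I_j$ we have $\chi_{i(j)}=1-\frac12b_{\zeta_j}^3+o(1)$. Since $g=a_0+\sum_{j\ne0}\chi_{i(j)}a_j$, \eqref{eq:arcs} yields
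\begin{equation}\label{eq:g0}
 \|g-g_0\|=o(1).
\end{equation}
Finally, let $E_i=g-f_i$, so that $E_1=\chi_2h$ and $E_2=-\chi_1h$. Together with \eqref{eq:far}, this gives
\begin{equation}\label{eq:E}
 E_i\in B_i\HH,\qquad\|E_i\|\le C,\qquad\max_G|E_i|\le C\eta .
\end{equation}

\subsection{The best predictors of the process}
\begin{proof}[Proof of Proposition \ref{prop}]
For real $f$ we have $\cL_\Phi(sf)=1+s^2J(f)$, where
\[
 J(f)=\int|f|^2\Phi-2\ip gf .
\]
Since $s\cF_m=\cF_m$, it suffices to study $J$.

\emph{Step 1: the error near $f_S$.} Let $f=\sum_{j\in A(S)}a_j'$ be as in the second part of Lemma~\ref{lem:prof}. Put $\xi_j=a_j'-a_j$ and $\xi=(\sum_j\|\xi_j\|^2)^{1/2}=o(1)$. By \eqref{eq:E} and Lemma~\ref{lem:ip},
\[
 \ip{E_{i(j)}}{a_j'}=O(\xi^3+\varepsilon^2).
\]
Here we use part 2 with $a=\tilde a_j$ for $j\ne0$, and part 3 for $j=0$. Therefore
\begin{equation}\label{eq:exp}
\begin{split}
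 J(f)={}&Q_S+2\sum_{j\in A(S)}\re\ip{f_S-f_{i(j)}}{\xi_j}\\
 &+\Big\|\sum_j\xi_j\Big\|^2+O(\xi^3+\varepsilon^2),
\end{split}
\end{equation}
where
\[
 Q_S=\|f_S\|^2-2\sum_{j\in A(S)}\re\ip{f_{i(j)}}{a_j}.
\]
The function $f_S-f_{i(j)}$ is a signed sum of terms $a_l$ with $l\ne j$. By Lemma~\ref{lem:ip}, the linear term in \eqref{eq:exp} is $O(\varepsilon^{3/4}\xi)$, and the quadratic term is at least $\xi^2/2$. For $f=\tilde f_i$ we have $\xi=O(\varepsilon^2)$. Thus
\begin{equation}\label{eq:JQ}
 J(f)\ge Q_S-C\varepsilon^{3/2},\qquad J(\tilde f_i)=Q_{S_i}+O(\varepsilon^2).
\end{equation}

\emph{Step 2: comparing the sets $S$.} For $j\ne l$ we have $\ip{a_j}{a_l}=O(\varepsilon^2)$ unless $jl>0$. Let $a^+=\sum_{j>0}a_j$. For $1\le j\le2k$, let $e_j=1$ if $j\in S$ and $e_j=-1$ otherwise. The terms of $f_S$ with positive index sum to $(a^++\sum e_ja_j)/2$, and those of $f_{i(j)}$ sum to $(a^++\sigma_jh^+)/2$. The negative indices contribute the same amount to $Q_S$ as the positive ones. Hence, up to $O(\varepsilon^2)$,
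\begin{align*}
 Q_S={}&-a_0^2+\tfrac12\Big\|a^++\sum_je_ja_j\Big\|^2\\
 &-\sum_j(1+e_j)\re\ip{a^++\sigma_jh^+}{a_j}\\
 ={}&Q+\tfrac12\Big\|\sum_je_j\sigma_jh_j\Big\|^2-e_1t ,
\end{align*}
where $Q$ does not depend on $S$. The last equality uses \eqref{eq:width} and $\sum_je_j=0$.

The signs $e_j\sigma_j$ are all equal exactly when $S\in\{S_1,S_2\}$. In particular,
\[
 J(\tilde f_2)-J(\tilde f_1)=2t+O(\varepsilon^2).
\]
The whole construction is continuous in $t$. So we can, and do, choose $|t|\le\varepsilon^{3/2}$ such that
\[
 J(\tilde f_1)=J(\tilde f_2)=:J_* .
\]
Other sets $S$ exist only for $k\ge2$. For them, \eqref{eq:signs} gives
\begin{equation}\label{eq:gap}
 Q_S\ge J_*+c\varepsilon .
\end{equation}

\emph{Step 3: locating the minimizers.} Let $f$ minimize $J$ on $\cF_m$, where $m\in\{n,n+1\}$. Then
\[
 J(f)\le J_*=-\|f_1\|^2+o(1)=-2k-a_0^2+o(1),
\]
so $\|f\|=O(1)$. By \eqref{eq:g0} and Lemma~\ref{lem:prof}, every sequence of parameters with $\varepsilon\to0$ has a subsequence on which $\|f-f_S\|\to0$ for some $S$. By \eqref{eq:JQ} and \eqref{eq:gap}, this set is $S_1$ or $S_2$. Hence, uniformly in $\rho$, we have $\|f-\tilde f_i\|=o(1)$ for some $i$. Moreover, $\psi=f-\tilde f_i$ is the sum of
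\[
 \psi_0=a_0'-\tilde a_{0,i}\in\cK_0,\qquad
 \psi_j=a_j'-\tilde a_j\in\cK_j\quad(|j|\in S_i).
\]

\emph{Step 4: the gain from the extra state.} Since $\Phi-\Phi_i=2s\re(zE_i)$, equation \eqref{eq:orth} gives the exact formula
\[
 J(f)-J_*=\int|\psi|^2\Phi-2\ip{\psi}{H_iE_i}-2\ip{z^2\psi E_i}{H_i}.
\]
Applying Lemma~\ref{lem:ip} and \eqref{eq:E} to each $\psi_j$, we get
\[
 |\ip{\psi}{H_iE_i}|\le C\|\psi\|^3+C\eta\|\psi_0\| .
\]
Next, $B_i\HH$ is orthogonal to $\tilde a_j$ for $|j|\in S_i$. Therefore
\[
 \ip{z^2\psi E_i}{H_i}=-s\ip{z\psi E_i}{\tilde a_{0,i}} .
\]
This vanishes for even $n$. For odd $n$ it is a bounded multiple of the value of $z\psi E_i$ at a point near $0$, so it is $O(\eta\|\psi\|)$. Altogether,
\[
 J(f)-J_*\ge\tfrac14\|\psi\|^2-C\eta\|\psi\|\ge-C\eta^2 .
\]
If $m=n$ is even, then $\psi_0=0$, the terms with $\eta$ are absent, and $J(f)\ge J_*$.

Now fix a sufficiently small $\varepsilon$, depending only on $n$ and $\kappa$. Then $s^2$ is a constant multiple of $\rho$, and
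\[
 \int|H_i|^2\Phi-V_{n+1}(\Phi)\le Cs^2\eta^2\le C\rho^{2D}.
\]
Since $\|h\|^2=4k+o(1)$, we have $\|H_1-H_2\|\ge s$. As $|H_i|$ is close to $1$ on $\TT$, \eqref{eq:log} gives $\||H_1|^2-|H_2|^2\|\ge c\sqrt\rho$.
\end{proof}

\section{Conclusions and future work}
\label{sect:concl}
We have shown that the accuracy which any posterior on LTI predictors can guarantee is governed by the number of extra states it may use. Two extra states are necessary and sufficient for the fast rate. One extra state gives the exponent $4/7$ for $n=2,3$, and its benefit disappears as $n$ grows. It remains to close the gap in \eqref{eq:B} for $n\ge4$. Systems with inputs or with several outputs are also open, since the identity \eqref{eq:W} relies on the process being scalar and predicted from its own past.

\begin{thebibliography}{99}
\bibitem{source} D.~Eringis, J.~Leth, Z.-H.~Tan, R.~Wisniewski, A.~Fakhrizadeh Esfahani and M.~Petreczky. PAC-Bayesian theory for stochastic LTI systems. arXiv:2103.12866, 2021.
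\bibitem{renyi} D.~Eringis, J.~Leth, Z.-H.~Tan, R.~Wisniewski and M.~Petreczky. PAC-Bayesian error bound, via R\'enyi divergence, for a class of linear time-invariant state-space models. In \emph{ICML}, 2024.
\bibitem{subgauss} M.~Petreczky, M.~Al Ahdab and J.~Leth. PAC-Bayesian bounds for learning partially observed stochastic linear time-invariant state-space systems with inputs and sub-Gaussian noise. arXiv:2609.08740, 2026.
\bibitem{stamouli} C.~Stamouli, I.~Ziemann and G.~J.~Pappas. Rate-optimal non-asymptotics for the quadratic prediction error method. arXiv:2404.07937, 2024.
\bibitem{alquier} P.~Alquier, X.~Li and O.~Wintenberger. Prediction of time series by statistical learning: general losses and fast rates. arXiv:1211.1847, 2012.
\bibitem{finite} N.~Chatzikiriakos and A.~Iannelli. Finite-sample LTI system identification from a misspecified finite model set. arXiv:2610.40387, 2026.
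\bibitem{kabaila} P.~Kabaila. Parameter values of ARMA models minimising the one-step-ahead prediction error when the true system is not in the model set. \emph{J. Appl. Probab.}, 20, 1983.
\bibitem{lee} W.~S.~Lee, P.~L.~Bartlett and R.~C.~Williamson. The importance of convexity in learning with squared loss. \emph{IEEE Trans. Inform. Theory}, 44, 1998.
\bibitem{audibert} J.-Y.~Audibert. Progressive mixture rules are deviation suboptimal. In \emph{NIPS}, 2007.
\bibitem{liang} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \emph{COLT}, 2015.
\bibitem{hardt} M.~Hardt, T.~Ma and B.~Recht. Gradient descent learns linear dynamical systems. \emph{J. Mach. Learn. Res.}, 19, 2018.
\bibitem{lindquist} A.~Lindquist. Prediction-error approximation by convex optimization. In \emph{Modeling, Estimation and Control}, Springer, 2007.
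\bibitem{simon} B.~Simon. \emph{Orthogonal Polynomials on the Unit Circle, Part 1}. AMS, 2005.
\bibitem{boyd} S.~Boyd and J.~Doyle. Comparison of peak and RMS gains for discrete-time systems. \emph{Systems Control Lett.}, 9, 1987.
\bibitem{pekarskii} A.~A.~Pekarskii. Inequalities of Bernstein type for derivatives of rational functions, and inverse theorems of rational approximation. \emph{Mat. Sb.}, 124, 1984.
\bibitem{laurent} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 2000.
\bibitem{lions} P.-L.~Lions. The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 1, 1984.
\end{thebibliography}

\appendix[Proofs]

\begin{proof}[Proof of Lemma \ref{lem:opt}]
The bounds on $L$ follow from $\|H\|\ge1$ and from the choice $H=1$. A minimizing sequence is bounded in $\HH$, so a minimizer exists by Remark~\ref{rem:weak} and weak lower semicontinuity.

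We use the following classical fact \cite[Section 1.7]{simon}. Let $w$ be a positive integrable weight on $\TT$. Suppose that $p$ minimizes $\int|p|^2w$ subject to $\deg p\le m$ and $p(0)=1$, and that the minimum is $L$. Then $p$ has no zero in $\overline\DD$, and $w$ and $L/|p|^2$ have the same Fourier coefficients of index $-m,\dots,m$.

This applies to our $p$ with $w=\Phi/|q|^2$, because for a symmetric weight the minimizer is real. Integrating against $u\bar q$, we obtain
\begin{equation}\label{eq:match}
 \int\frac uq\,(\Phi-\Phi_H)=0\qquad\text{if }\deg u\le m .
\end{equation}
Taking $u=q$ gives $\int\Phi=\int\Phi_H$. For any bounded $\Psi$ with $\Psi(\bar z)=\Psi(z)$, the substitution $z\mapsto\bar z$ shows that
\[
 T(\bar H\Psi)(x)-H(x)\,T\Psi(x)=\int\frac{H(z)-H(x)}{z-x}\,\Psi .
\]
The difference quotient is a real polynomial of degree less than $m$ in each variable, divided by $q(z)q(x)$. Also $T(\bar H\Phi_H)=L\,T(1/H)=0$. Taking $\Psi=\Phi_H$ now gives part 2. Taking $\Psi=\Phi-\Phi_H$ and using \eqref{eq:match} gives part 3.

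It remains to bound the gain. Let $\lambda$ be a mode. For small real $t$, the polynomial
\[
 q\cdot\Big(1+\frac{t\lambda z}{1-\lambda z}+\frac{t\bar\lambda z}{1-\bar\lambda z}\Big)
\]
is an admissible denominator. So the derivative of the error at $t=0$ vanishes. Since $|k_\lambda|^2=1+2\re\frac{\lambda z}{1-\lambda z}$ and $|H|^2\Phi$ is symmetric, this means that $\int|Hk_\lambda|^2\Phi=L$. Hence $\|Hk_\lambda\|\le\kappa$.

Write $H=1-\sum_{j\ge1}M_jz^j$. For $\psi\in\HH$, let $\Gamma\psi$ be the projection of $\bar H\psi$ onto the negative powers of $z$. This Hankel operator has matrix $(-M_{j+l})_{j\ge1,l\ge0}$, and it vanishes on $b_{\lambda_1}\cdots b_{\lambda_m}\HH$. The orthogonal complement of that space has the orthonormal basis $k_{\lambda_j}\prod_{l<j}b_{\lambda_l}$, $1\le j\le m$. So the trace norm of $\Gamma$ is at most $\sum_j\|Hk_{\lambda_j}\|\le m\kappa$. As in \cite{boyd}, two diagonals of the matrix contain all the $M_j$, and the absolute sum of each diagonal is at most the trace norm. Thus $\sum_j|M_j|\le2m\kappa$.
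\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rat}]
The first claim is a weak form of the inequalities of \cite{pekarskii}. We prove it for $W\in\cR_d$ by induction on $d$. Applying some $U_\lambda^{-1}$, we may assume that one mode is $0$. Then $W_1=(W-W(0))/z\in\cR_{d-1}$ and $\|W\|^2=|W(0)|^2+\|W_1\|^2$. For $|z|\ge\frac12$ we have $\sqrt{1-|z|^2}\,|W_1(z)|\le4[W]_\DD$. The maximum principle gives $[W_1]_\DD\le5[W]_\DD$, which completes the induction.

For the second claim, let $x$ be the point of $(-1,1)$ closest to $a$ in the hyperbolic metric. Then $b_x(a)=\ii t$ with $t$ real and $|t|\le|a|$. Write $U_x^{-1}W=u/q$. On $[-\frac12,\frac12]$ we have $|u|\le C[W]_{(-1,1)}$. Since $\deg u<2n$, the same holds on $\DD$ with a larger constant.

A real mode $\lambda$ satisfies $|1-\ii t\lambda|\ge1$. For a conjugate pair, one factor has modulus at least $1$ and the other at least $1-|t|$. Hence $|q(\ii t)|\ge(1-|t|)^{2k}$, and
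\begin{align*}
 \sqrt{1-|a|^2}\,|W(a)|&=\sqrt{1-t^2}\,|u(\ii t)/q(\ii t)|\\
 &\le C(1-|a|^2)^{\frac12-2k}[W]_{(-1,1)} .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
Let $\Lambda=\ln N$, and let $\Pi=\frac1N|\sum_{t=1}^N\y(t)z^t|^2$ be the periodogram. Let $I$ be an arc of normalized length $|I|$. Then $N\int_I\Pi$ is a quadratic form in the data whose matrix has eigenvalues in $[0,1]$ and trace $N|I|$. The covariance matrix of the data has norm at most $\kappa$. So $\int_I\Pi$ is distributed as $\sum_j\alpha_jX_j^2$, where the $X_j$ are independent standard Gaussians, $0\le\alpha_j\le\kappa/N$ and $\sum_j\alpha_j\le\kappa|I|$. By \cite[Lemma 1]{laurent},
\[
 \Big|\sum_j\alpha_j(X_j^2-1)\Big|\le2\|\alpha\|_2\sqrt x+2\|\alpha\|_\infty x
\]
with probability at least $1-2e^{-x}$. Moreover, $\bE\Pi=F_N*\Phi$, where $F_N$ is the Fej\'er kernel. So the bias of $\int_I\Pi$ is at most $\kappa\|F_N*1_I-1_I\|_{L^1}\le C\Lambda/N$.

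Take $x=3\Lambda$, and consider the at most $N^2$ arcs whose endpoints are $N$th roots of unity. With probability at least $1-2/N$, all of them satisfy
\[
 \Big|\int_I(\Pi-\Phi)\Big|\le C_0\big(\sqrt{|I|\Lambda/N}+\Lambda/N\big).
\]
Fix a sequence which is $L^1$-dense in $\cS$. Let $\hat\Phi$ be its first element which satisfies these inequalities with $2C_0$ in place of $C_0$, or $\hat\Phi=1$ if there is none.

On the event above such an element exists. Put $\Psi=\hat\Phi-\Phi$. Rounding endpoints and using $|\Psi|\le\kappa$, we get for every arc
\[
 \Big|\int_I\Psi\Big|\le C\min\big\{|I|,\sqrt{|I|\Lambda/N}\big\}.
\]
Let $g$ be as in the definition of $\|\cdot\|_*$, and let $\mu(t)$ be the measure of $\{|g|>t\}$. The sets $\{\pm\re g>t\}$ and $\{\pm\im g>t\}$ are unions of at most $8n$ arcs. Integrating over $t$ gives
\[
 \Big|\int g\Psi\Big|\le C\sqrt{\frac\Lambda N}\int_0^N\!\sqrt{\mu(t)}\,dt+C\int_N^\infty\!\mu(t)\,dt .
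\]
We have $\mu\le1$ and $\int_0^\infty t\mu(t)\,dt\le\frac12$. By the Cauchy--Schwarz inequality the first integral is at most $1+\sqrt\Lambda$. The second is at most $1/N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:two}]
Let $\Phi_\pm=\Phi\pm c_0\phi/(\sqrt N\|\phi\|)$. For small $c_0$ these are rational elements of $\cS$. The two covariance matrices of the data have eigenvalues in $[1/\kappa,\kappa]$. Their squared Frobenius distance is at most $(N+1)\|\Phi_+-\Phi_-\|^2\le8c_0^2$. So the Kullback--Leibler divergence of the two Gaussian laws is at most $Cc_0^2$. By Pinsker's inequality we can fix $c_0$ so that their total variation distance is less than $1-2\delta$.

If \eqref{eq:pac} holds for both laws, then the two events in \eqref{eq:pac} intersect. For an outcome in the intersection,
\begin{align*}
 2V_m(\Phi)&\le E_{f\sim\hat\rho}\big[\cL_{\Phi_+}(f)+\cL_{\Phi_-}(f)\big]\\
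 &\le\int|H_2|^2\Phi_++\int|H_1|^2\Phi_-+2r\\
 &\le2V_m(\Phi)+2\Delta-c_0\|\phi\|/\sqrt N+2r .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ip}]
1) For $j\ne0$, the modes of $U_{\zeta_j}^{-1}\psi_j$ have modulus at most $\frac12$, so this function is bounded by $C\|\psi_j\|$. That is, $|\psi_j|\le C\|\psi_j\||k_{\zeta_j}|$ on $\TT$. For distinct $j,l\ne0$, split $\TT$ into $I_j$, $I_l$ and the rest. Then \eqref{eq:arcs} gives
\[
 \int|k_{\zeta_j}k_{\zeta_l}|\le C\varepsilon\ln(1/\varepsilon).
\]
Now let $l=0$. On the part of $\TT$ where $|\im z|\ge\frac12$ we have $|\psi_0|\le C\|\psi_0\|$, and
\[
 \int|k_{\zeta_j}|\le C\sqrt{\varepsilon\rho}\,\ln\frac1{\varepsilon\rho}\le C\varepsilon .
\]
On the rest of $\TT$ we have $|k_{\zeta_j}|\le C\varepsilon^2$. The claim follows.

2) Applying $U_\lambda^{-1}$, we may assume that $a$ is constant and $E\in z^3\HH$. Write $a'=\alpha/(1-\mu z)$. Comparing the first two Taylor coefficients gives $|\alpha|\ge\frac14$ and $|\alpha\mu|\le\|a'-a\|$. It remains to note that $|\ip E{a'}|\le|\mu|^3\|E\|\|a'\|$.

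3) As $\psi$ is real,
\[
 \ip E\psi=\frac1{2\pi\ii}\oint_\TT E(z)\,\psi(1/z)\,\frac{dz}z .
\]
The function $\psi(1/z)/z$ is a polynomial of degree at most two with coefficients $O(\|\psi\|)$, divided by $\prod(z-\lambda)$ over the modes $\lambda\in\Omega$. By the residue theorem we may replace $\TT$ by $\partial G$, on which $|z-\lambda|\ge\frac14$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prof}]
We use a concentration-compactness argument in the spirit of \cite{lions}. In both parts $\|f\|$ is bounded. Write $U_j=U_{\zeta_j}$ for $|j|\le2k$. By Remark~\ref{rem:weak}, along a subsequence each $U_j^{-1}f$ converges weakly to some $\varphi_j\in\cR_{d_j}$. Here $d_j$ counts the modes of $f$ which stay at a bounded hyperbolic distance from $\zeta_j$. The distances between the $\zeta_j$ tend to infinity and $f$ is real, so
\[
 \sum_jd_j\le n+1,\qquad d_{-j}=d_j .
\]
Thus $\sum_{j\ne0}d_j$ is even, and
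\begin{equation}\label{eq:count}
 \sum_{j\ne0}d_j\le2k\qquad\text{if $n$ is even or $d_0\ge1$.}
\end{equation}
For $j\ne0$, the function $U_j^{-1}a_j$ is a constant, which tends to some $\alpha_j$ with $|\alpha_j|=1$. For $j\ne l$ and fixed $\varphi,\varphi'\in\HH$, we have $\ip{U_j\varphi}{U_l\varphi'}\to0$. For polynomials this follows from $\int|k_{\zeta_j}k_{\zeta_l}|\to0$, and in general it follows by density.

1) Let $\theta_0=a_0$ and $\theta_j=\alpha_j(1-z^3/2)$ for $j\neq0$. Then $\|g_0-\sum_jU_j\theta_j\|\to0$. The remainder $r=f-\sum_jU_j\varphi_j$ satisfies $U_j^{-1}r\to0$ weakly for every $j$. Hence
\[
 \|f\|^2-2\ip{g_0}f=\sum_jY_j+\|r\|^2+o(1),
\]
where $Y_j=\|\varphi_j\|^2-2\re\ip{\theta_j}{\varphi_j}$.

We claim that $Y_j\ge-d_j$ for $j\ne0$. If $d_j=0$, then $\varphi_j=0$. If $d_j\ge2$, then $Y_j\ge-\|\theta_j\|^2=-\frac54>-d_j$. If $d_j=1$ and $\varphi_j$ has mode $\mu$, then
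\begin{align*}
 -Y_j\le|\ip{\theta_j}{k_\mu}|^2&\le(1-|\mu|^2)(1+|\mu|^2/2)^2\\
 &\le1-\tfrac34|\mu|^4 .
\end{align*}
In this case $Y_j=-1$ only for $\varphi_j=\alpha_j$.

Next, $Y_0\ge-a_0^2$, with equality only for $\varphi_0=a_0$. If $n$ is odd and $d_0=0$, then $\sum_jY_j\ge-2k-2>-2k-a_0^2$, which contradicts the hypothesis. So \eqref{eq:count} applies, and the hypothesis forces $\|r\|\to0$ and equality in all these bounds. Therefore $S=\{j>0:d_j=1\}$ has $k$ elements, and $\|f-f_S\|\to0$.

2) It suffices to show that every subsequence has a further subsequence on which the claim holds. Since $\|f-f_S\|\to0$, we have $\varphi_0=a_0$, and $\varphi_j=\alpha_j$ for $|j|\in S$. Hence $d_j\ge1$ for these $j$, and $d_0\ge1$ if $n$ is odd. By \eqref{eq:count}, $d_j=1$ for $|j|\in S$. A nonzero constant in $\cR_1$ has mode $0$. So the one mode of $f$ near $\zeta_j$ is $\zeta_j+o(1-|\zeta_j|)$.

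The other $m-2k\le2$ modes form a list which is closed under conjugation. They are real, unless there are two of them and $n$ is odd. In that case $\varphi_0=2$. Since the numerator of $f$ has degree less than $m$, one mode must then tend to $0$, and so does its conjugate. In all cases the other modes eventually lie in $\Omega$.

Partial fractions now give the decomposition of $f$. As $a_j'-a_j\in\cK_j$, the inequality follows from Lemma~\ref{lem:ip}.
\end{proof}

\end{document}
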